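\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{QoS-aware Scheduling with Unequal Delay Budgets: A Square-Root Law for Approaching the Clairvoyant Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station carries flows whose delay budgets differ by orders of magnitude. We ask how close an online scheduler can come to a clairvoyant one if each frame may stay $k$ times its \emph{own} budget, with no extra bandwidth. Frames have arbitrary arrival times, sizes, weights and budgets. They may be preempted, and they count only when delivered in full. On a shared channel whose capacity varies arbitrarily within a factor $\sigma$, we prove that the least worst-case fraction of the clairvoyant value that is lost is $\Theta(\min\{1,\sqrt{\sigma/k}\})$. A deterministic bidding policy attains this bound, whatever the number of flows and the spread of their budgets. The lower bound holds for randomized policies and single-packet frames, using two budgets in ratio $O(k)$ and $O(\sqrt{k})$ weights. For single-packet frames, we also attain the optimal order of the excess drop rate under long-term service rate guarantees. For divisible traffic, we extend the law to user-dependent channels.
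\end{abstract}

\section{Introduction}

The \emph{Quality-of-Service (QoS)} profile of a 5G flow specifies both its importance and its delay budget. Control traffic may tolerate a few milliseconds, while a download on the same gNodeB tolerates hundreds. In overload, the gNodeB must decide which traffic to drop without knowing future arrivals or channel conditions. If every budget is enforced exactly, this ignorance costs a constant fraction of the attainable value in the worst case, and more when frames have unequal sizes.

Lyapunov optimization suggests a remedy: accept more delay in return for a smaller optimality gap. Prasad and Sunny \cite{ps} apply it to weighted packet drops at a gNodeB, and remark that flow-specific parameters would allow finer control of delay. Their remark leads to the question studied here. \emph{Can a scheduler be near-optimal on every input while keeping the worst-case delay of each flow proportional to that flow's own budget? If so, how large must the factor be?}

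We show that it can. On a channel of constant capacity, a relative gap $\epsilon$ needs a factor $\Theta(1/\epsilon^2)$. In particular, the familiar tradeoff of gap $O(1/V)$ against delay $O(V)$ cannot hold uniformly when delay is measured in each flow's own budget.

\subsection{Related Work}

Neely \cite{neely11} introduced the persistent queues that give the worst-case delay bounds in \cite{ps}. For arbitrary sample paths, universal scheduling \cite{neely10} has gap $O(W/V)$ and backlog $O(V)$ against a policy with $W$ slots of lookahead. Liang and Modiano \cite{lm} study regret against backlog, building on the tracking algorithms of Andrews and Zhang \cite{az}. These sample-path guarantees describe the benchmark by one window length or one backlog bound. That parameter must accommodate the most tolerant flow, so the guarantees do not scale with the budget of an urgent one.

Competitive analysis allows individual deadlines, but usually gives both schedulers the same ones. For single packets on a constant link \cite{kess}, the optimal deterministic ratio is the golden ratio \cite{hajek,vesely}, and randomization achieves $e/(e-1)$ \cite{chin}. Limited lookahead is studied in \cite{bohm}. For preemptive jobs of arbitrary size and weight, no constant ratio is possible, even with randomization \cite{ci}.

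Two relaxations are known to restore a constant ratio for such jobs. Kalyanasundaram and Pruhs \cite{kp} give the online scheduler a faster server. Lucier et al.\ \cite{lucier} assume that every window is much longer than its job, and obtain a ratio that tends to $2$. Running the algorithms of \cite{vesely,chin,lucier} on lengthened windows gives the best earlier guarantees that we know for our question with unrestricted budgets. None of these guarantees tends to $1$.

Our policy uses several known ideas: bid increments from auction algorithms \cite{bert}, priorities that grow with waiting time \cite{klein}, and a preference for jobs that have already started \cite{kp,lucier}. The new elements are a bid anchored to the lowest price in the frame's own window, and a level-set argument that bounds the losses at all time scales together.

\subsection{Our Contributions}

Let $k$ be the factor by which each budget is stretched, and let $\sigma$ be the ratio of the largest to the smallest capacity of the shared channel.
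\begin{itemize}
\item We give a deterministic policy that delivers at least a fraction $1-14\sqrt{\sigma/k}$ of the clairvoyant value, for preemptible frames with arbitrary sizes, weights and budgets. With unit capacity, this is the classical weighted throughput problem on one preemptive machine.
\item We prove that every randomized policy loses a fraction $\Omega(\min\{1,\sqrt{\sigma/k}\})$ on some input. Single packets, two budgets in ratio $O(k)$, and $O(\sqrt k)$ weights suffice.
\item For single-packet frames with weights at most $1$, we add the service rate constraints of \cite{ps}. The excess drop rate is $O(S^{max}/\sqrt{k})$, where $S^{max}$ is the peak capacity, against every clairvoyant schedule that meets the budgets and has bounded service deficits. This order is optimal in the worst case.
\item For divisible traffic, we extend the upper bound to time-varying convex rate regions. For $u\ge2$ users that share airtime at rates in $\{1,2\}$, the optimal loss is $\Theta(\min\{1,\sqrt{u/k}\})$.
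\end{itemize}

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:policy} describes the policy, and Sec.~\ref{sec:lower} shows that its order is optimal. Rate guarantees and user-dependent channels are treated in Secs.~\ref{sec:rate} and \ref{sec:users}. Sec.~\ref{sec:conc} lists open questions, and the longer proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

Time is divided into slots $t=1,2,\ldots$. Slot $t$ offers $S(t)\in\{S^{min},\ldots,S^{max}\}$ transmission \emph{opportunities}, each of which carries one packet of any flow. When $S^{min}\ge1$, we write $\sigma=S^{max}/S^{min}$.

Traffic arrives in \emph{frames}, finitely many per slot. Frame $f$ has an arrival slot $r_f$, a size of $s_f\ge 1$ packets, a weight $w_f>0$ per packet, and a delay budget of $\ell_f\ge1$ slots. Sizes and budgets are integers. The \emph{window} of $f$ is
\[
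W_f=\{r_f,\ldots,r_f+\ell_f-1\}.
\]
Packets of different frames may be interleaved freely. A frame yields its \emph{value} $s_fw_f$ if all its packets are sent in time. Otherwise it is dropped and yields nothing. The traffic of \cite{ps} corresponds to $s_f=1$, with a weight that depends only on the flow. We make no statistical assumption on frames or capacities.

A \emph{benchmark} is any schedule, chosen with knowledge of the entire input, that sends packets of $f$ only in $W_f$. An \emph{online policy} learns the parameters of a frame on its arrival and learns $S(t)$ at the start of slot $t$. For an integer $k\ge1$, it has \emph{stretch $k$} if it delivers or drops each frame within the stretched window
\[
\{r_f,\ldots,r_f+k\ell_f-1\}.
\]
Both schedulers use the same opportunities.

For an input with finitely many frames, let $G$ be the value delivered by the policy and $G^*$ the largest value delivered by a benchmark. Then $G^*-G$ is the excess weighted drop. We wish to determine
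\begin{equation}\tag{P}\label{eq:P}
\Gamma(k)=\inf_{\text{online policies of stretch }k}\ \ \sup_{\text{inputs with }G^*>0}\ \frac{G^*-\E G}{G^*}.
\end{equation}
Policies may be randomized and may know $S^{min}$ and $S^{max}$. The input does not depend on their random choices.

For an infinite input, $D(T)$ denotes the value of the frames that arrive by slot $T$ and are dropped by the policy. We write $D^*(T)$ for the same quantity under a given benchmark.

\noindent\textbf{Remark}: \textit{Some limit on the benchmark's delay or backlog is necessary. Let $S(t)=1$. For $j=1,2,\ldots$, let two packets arrive per slot for $j$ slots, and then none for $j$ slots. A rate-stable schedule loses nothing, while every policy with bounded delay asymptotically loses half the packets. The comparison in \cite[Lemma~7]{ps} uses a bound on the benchmark's mean backlog. Here the budgets play that role.}

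\section{A Near-Optimal Policy with Individual Delay Guarantees}\label{sec:policy}

\subsection{Prices and Bids}

Policy $\boldsymbol{\pi}$ has two parameters: $\epsilon\in(0,1)$ and an integer $m\ge1$. The opportunities of a slot are assigned one after another. Each goes to the frame with the highest bid, with ties broken arbitrarily. The \emph{price} of an opportunity is the winning bid, or $0$ if no frame bids. A frame $f$ passes through three states.

\begin{enumerate}
\item \emph{Watching.} During $W_f$ the frame does not bid. If $W_f$ contained fewer than $s_f$ opportunities, the frame is dropped. Otherwise it records the lowest price $b_f$ of an opportunity in $W_f$.

\item \emph{Waiting.} Let the waiting age $j$ be the number of complete slots that have elapsed since the end of $W_f$. On every opportunity the frame bids
\begin{equation}\label{eq:bid1}
b_f+w_f\left[\epsilon+\Big(\frac{j}{m\ell_f}\Big)^2\right].
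\end{equation}
As soon as this amount exceeds $w_f$, the frame is dropped instead. If it wins an opportunity, it \emph{starts}, and its winning bid is denoted by $B_f$. Thus $B_f\le w_f$.

\item \emph{Sending.} Let the sending age $j$ be the number of complete slots that have elapsed since the end of the slot in which $f$ started, with $j=0$ in that slot. Until it is complete, the frame bids
\begin{equation}\label{eq:bid2}
B_f+w_f\left[\epsilon+\Big(\frac{j}{m\ell_f}\Big)^2\right]
\end{equation}
on every opportunity. It is dropped if $j$ reaches $m\ell_f$.
\end{enumerate}

A frame starts or is dropped within $m\ell_f$ slots after its window. After the slot in which it starts, it stays for at most $m\ell_f$ more slots. Hence $\boldsymbol{\pi}$ has stretch $2m+1$. A bid depends only on past prices and on the frame's own parameters and history.

\subsection{Performance}

\begin{prop}\label{prop:upper}
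Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $S^{min}\ge1$, there is a deterministic online policy of stretch $k$ such that, on every finite input,
\[
G\ \ge\ \Big(1-14\sqrt{\sigma/k}\Big)\,G^*.
\]
\item[(b)] Even if $S^{min}=0$, there is a deterministic online policy of stretch $k$ such that
\[
G^*-G\ \le\ 14\,S^{max}\,T/\sqrt{k}
\]
whenever all weights are at most $1$ and all stretched windows lie in $\{1,\ldots,T\}$.
\end{enumerate}
When these bounds are nontrivial, they are attained by $\boldsymbol{\pi}$ with $m=\lfloor (k-1)/2\rfloor$, taking $\epsilon=\sqrt{5\sigma/m}$ in (a) and $\epsilon=\sqrt{5/m}$ in (b).
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The idea is as follows. At the prices set by $\boldsymbol{\pi}$, a benchmark pays at least $b_f$ for each packet of $f$. A frame that wins quickly pays only $O(\epsilon w_f)$ more per packet. A frame that waits long has seen the price rise by $\epsilon w_f$ and stay there. Its window therefore touches the beginning of a long period of high prices. If that period lasts $L$ slots, it mainly harms frames with budgets below $L/m$. A benchmark can send only $O(S^{max}L/m)$ packets of such frames near one point in time, however many different budgets there are. The two losses are of orders $\epsilon$ and $\sigma/(\epsilon m)$, and balancing them gives the square root.

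\section{The Cost of Unequal Budgets}\label{sec:lower}

To obtain a lower bound, we fill the channel with urgent packets whose weight follows a random walk. Sending a tolerant packet then means displacing an urgent one. A clairvoyant scheduler gains by seeing one step of the walk ahead. An online policy gains nothing in expectation by waiting, because the walk is a martingale.

\begin{prop}\label{prop:lower}
Consider any online policy of stretch $k$, possibly randomized.
\begin{enumerate}
\item[(a)] For all $1\le S^{min}\le S^{max}$, there is a finite input with $G^*>0$ and
\[
\E G\ \le\ \Big(1-10^{-3}\min\{1,\sqrt{\sigma/k}\}\Big)G^*.
\]
\item[(b)] There are an infinite input with $S(t)=S^{max}$ for all $t$, and a benchmark, such that
\[
\liminf_{T\to\infty}\frac{\E D(T)-D^*(T)}{T}\ \ge\ 10^{-3}\,\frac{S^{max}}{\sqrt{k}}.
\]
\end{enumerate}
Both inputs use single-packet frames, the budgets $1$ and $128k$, and $O(\sqrt k)$ distinct weights in $[1/2,1]$.
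\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Propositions~\ref{prop:upper} and \ref{prop:lower} solve \eqref{eq:P} up to absolute constants. For $S^{min}\ge1$,
\begin{equation}\label{eq:law}
\Gamma(k)=\Theta\Big(\min\big\{1,\sqrt{\sigma/k}\big\}\Big).
\end{equation}
The next observation shows that, for single packets on a constant channel, the square root is caused by the difference between budgets.

\begin{prop}\label{prop:equal}
Suppose that $S(t)=S\ge1$ is constant and that all frames are single packets with the same budget $\ell$. Then sending the heaviest pending packets first, with stretch $k$, gives $G\ge \frac{k}{k+1}G^*$.
\end{prop}
\begin{IEEEproof}
Fix $\theta>0$ and consider only packets of weight at least $\theta$. Call a slot full if it carries $S$ of them. None is pending after a slot that is not full, so those sent in a maximal run $J$ of full slots arrived in $J$. The stretched window of a dropped packet lies in such a run, and then $|J|\ge k\ell$. Of the packets arriving in this run, the policy sends at least $S|J|$ and a benchmark at most $S(|J|+\ell)$. Packets arriving outside runs that contain a drop are all delivered. Thus the policy sends at least $k/(k+1)$ times as many packets of weight at least $\theta$ as the benchmark. Integrating over $\theta$ completes the proof.
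\end{IEEEproof}

\section{Service Rate Guarantees}\label{sec:rate}

We now return to the constraints of \cite{ps}. There are $n$ flows of single-packet frames. Flow $i$ has weight $w_i\in(0,1]$, budget $\ell_i$, and share $\alpha_i\ge0$, with $\sum_i\alpha_i\le1$. Let $S_i(t)$ be the number of opportunities allocated to it in slot $t$. As in \cite{ps}, an allocated opportunity counts even if it is left unused, and we require
\begin{equation}\label{eq:rate}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\big[S_i(t)-\alpha_iS(t)\big]\ge0\qquad\text{for all } i.
\end{equation}
A benchmark with allocations $S_i^*(t)$ has \emph{bounded deficits} if $\sum_{t\in I}[\alpha_iS(t)-S_i^*(t)]$ is bounded above, uniformly over flows $i$ and intervals $I$. Equivalently, its virtual queues for \eqref{eq:rate} are bounded. The online policy does not need to know the bound.

\begin{prop}\label{prop:rate}
For every $k\ge1$, there is a deterministic online policy of stretch $k$ that, on every input, satisfies \eqref{eq:rate} and
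\[
\limsup_{T\to\infty}\frac{D(T)-D^*(T)}{T}\ \le\ \frac{14\,S^{max}}{\sqrt k}
\]
for every benchmark with bounded deficits. The case $S^{min}=0$ is allowed.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\noindent\textbf{Remark}: \textit{An excess drop rate of $\epsilon S^{max}$ is thus attainable with worst-case delay $O(\ell_i/\epsilon^2)$ for each flow $i$. This delay does not depend on $n$, $\alpha_i$, $S^{min}$, the peak arrival rates, or the other budgets. By Proposition~\ref{prop:lower}(b), no such uniform guarantee has a smaller order, even with all shares equal to zero.}

\section{User-Dependent Channels}\label{sec:users}

Suppose that each frame is addressed to one of $u$ users, and that a user may have any number of flows. In slot $t$, the scheduler observes a compact, convex, downward-closed \emph{rate region} $\mathcal C(t)\subset\mathbb R_+^u$ and chooses a vector of user rates from it. In this section traffic is \emph{divisible}: any amount $x\le s_f$ of frame $f$ that is sent in time yields $xw_f$. We assume that, for all $t$,
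\[
(S^{min},\ldots,S^{min})\in\mathcal C(t)\subset[0,S^{max}]^u,
\]
where $0<S^{min}\le S^{max}$ are now real numbers. As before, $\sigma=S^{max}/S^{min}$.

The basic example is airtime sharing, where user $i$ has rate $c_i(t)$ and $\mathcal C(t)=\{x\ge0:\sum_i x_i/c_i(t)\le1\}$. If all rates lie in $\{1,2\}$, we can take $\sigma=2u$.

\begin{prop}\label{prop:users}
In the divisible model, the following hold for every $k\ge1$.
\begin{enumerate}
\item[(a)] A deterministic online policy of stretch $k$ has $G\ge(1-5\sqrt{\sigma/k})\,G^*$ on every finite input.
\item[(b)] For airtime sharing among $u\ge2$ users with rates in $\{1,2\}$, every online policy of stretch $k$, possibly randomized, has a finite input with $G^*>0$ and
\[
\E G\le\Big(1-10^{-3}\min\{1,\sqrt{u/k}\}\Big)G^*.
\]
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:users}.
\end{IEEEproof}

In this example, the stretch needed for a small relative gap $\epsilon$ is $\Theta(u/\epsilon^2)$. It grows with the number of separately varying channels, and is uniform in the number of flows that use them.

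\section{Conclusion and Future Work}\label{sec:conc}

We determined, up to absolute constants, how much of the clairvoyant value is lost on a shared channel when every delay budget is stretched by the same factor. The answer is the square-root law \eqref{eq:law}, and a deterministic bidding rule attains it. The same method handles long-term rate guarantees for single packets, and user-dependent channels for divisible traffic.

We have not optimized the constants, and the upper bounds are informative only for large $k$. The exact loss for small $k$ remains open. Our lower bound lets the number of weights and the ratio of budgets grow with $k$, so a fixed set of flows may allow faster convergence. It would also be useful to know whether the exponent $1/2$ persists for end-to-end budgets in multi-hop networks.

\appendices
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
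\section{}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The following lemma bounds the total effect of the quadratic terms in \eqref{eq:bid1} and \eqref{eq:bid2}.

\begin{lem}\label{lem:level}
Let $y(1),\ldots,y(T)\in[0,\infty]$, $\mu>0$ and $Y\in(0,\infty]$. Consider finitely many items $f$. Each has positive numbers $s_f,w_f,\ell_f$, a base $c_f\ge0$ with $c_f+\epsilon w_f\le Y$, an interval of slots $I_f$, and an integer age $1\le j_f\le m\ell_f$. Suppose that $I_f$ and the $j_f$ slots following it lie in $\{1,\ldots,T\}$, and that:
\begin{enumerate}
\item[(i)] $y(t)\le c_f$ for some $t\in I_f$;
\item[(ii)] $y(t)\ge c_f+\epsilon w_f$ in each of the $j_f$ slots following $I_f$;
\item[(iii)] for every slot $\tau$ and all $\beta,L>0$, the items with $\tau\in I_f$, $\ell_f\le L$ and $\beta\in(c_f,c_f+\epsilon w_f]$ satisfy $\sum s_f\le\mu L$.
\end{enumerate}
Then
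\[
\sum_f s_fw_f\Big(\frac{j_f}{m\ell_f}\Big)^2\ \le\ \frac{2\mu}{\epsilon m}\sum_{t=1}^T\min\{y(t),Y\}.
\]
\end{lem}
\begin{IEEEproof}
Let $\mathcal F_\beta$ be the set of items with $\beta\in(c_f,c_f+\epsilon w_f]$. The left side equals
\begin{equation}\label{eq:layer}
\frac1\epsilon\int_0^Y\sum_{f\in\mathcal F_\beta}s_f\Big(\frac{j_f}{m\ell_f}\Big)^2d\beta .
\end{equation}
Fix $\beta$ and split $\{t\le T:y(t)\ge\beta\}$ into maximal runs of consecutive slots. For $f\in\mathcal F_\beta$, condition (ii) places the $j_f$ slots following $I_f$ in one run $J$. Assign $f$ to this run. Then $j_f\le|J|$, and by (i) the slot immediately before $J$ belongs to $I_f$.

Put $L_0=|J|/m$. For every item assigned to $J$,
\[
\Big(\frac{j_f}{m\ell_f}\Big)^2\le\min\Big\{1,\frac{L_0^2}{\ell_f^2}\Big\}
=\int_{L_0}^\infty \mathbf 1\{\ell_f\le L\}\,\frac{2L_0^2}{L^3}\,dL .
\]
We multiply by $s_f$, sum over these items, and apply (iii) at the slot before $J$. Their total contribution is at most
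\[
\int_{L_0}^\infty\mu L\,\frac{2L_0^2}{L^3}\,dL=2\mu L_0=\frac{2\mu|J|}{m}.
\]
Hence the integrand in \eqref{eq:layer} is at most $(2\mu/m)\,|\{t\le T:y(t)\ge\beta\}|$. Integration over $\beta$ proves the lemma.
\end{IEEEproof}

Run $\boldsymbol{\pi}$ on a finite input whose stretched windows lie in $\{1,\ldots,T\}$. Let $P$ be the sum of the prices of all opportunities. Let $y(t)$ be the lowest price in slot $t$, with $y(t)=\infty$ if $S(t)=0$.

Let $\mathcal O$ be the set of frames delivered by an optimal benchmark. Their windows contain enough opportunities, so all of them reach the waiting state. For $f\in\mathcal O$, let $j_f$ be the waiting age at which $f$ starts or is dropped. Let $\mathcal S$ be the set of all frames that start. For $f\in\mathcal S$, let $j'_f$ be the sending age at which $f$ is completed or dropped. Both ages are at most $m\ell_f$. Define
\[
E_1=\sum_{f\in\mathcal O}s_fw_f\Big(\frac{j_f}{m\ell_f}\Big)^2,\qquad
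E_2=\sum_{f\in\mathcal S}s_fw_f\Big(\frac{j'_f}{m\ell_f}\Big)^2,\qquad
Z=P+\sum_{f\in\mathcal S}s_f(w_f-B_f).
\]
Every term of the last sum is nonnegative, so $Z\ge P$.

\begin{lem}\label{lem:account}
We have $(1-\epsilon)G^*\le Z+E_1$ and $Z\le(1+\epsilon)G+3E_2$.
\end{lem}
\begin{IEEEproof}
Let $f\in\mathcal O$. At age $j_f$, expression \eqref{eq:bid1} equals $B_f$ if $f$ starts, and exceeds $w_f$ otherwise. In both cases,
\[
(1-\epsilon)s_fw_f\le s_fb_f+\mathbf 1\{f\in\mathcal S\}\,s_f(w_f-B_f)+s_fw_f\Big(\frac{j_f}{m\ell_f}\Big)^2 .
\]
The benchmark gives $f$ a set of $s_f$ opportunities in $W_f$, each of price at least $b_f$. These sets are disjoint, so $\sum_{f\in\mathcal O}s_fb_f\le P$. Summing over $\mathcal O$ gives the first inequality.

For $f\in\mathcal S$, let $P_f$ be the total price of the opportunities it wins. Then $P=\sum_{f\in\mathcal S}P_f$, and \eqref{eq:bid2} gives
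\[
P_f+s_f(w_f-B_f)\le s_fw_f\Big[1+\epsilon+\Big(\frac{j'_f}{m\ell_f}\Big)^2\Big].
\]
If $f$ is delivered, the term $(1+\epsilon)s_fw_f$ is part of $(1+\epsilon)G$. If $f$ is dropped, then $j'_f=m\ell_f$, and the right side is at most three times its contribution to $E_2$. Summing over $\mathcal S$ gives the second inequality.
\end{IEEEproof}

\begin{lem}\label{lem:errors}
If $w^{max}$ is the largest weight, then
\[
E_1\le\frac{4S^{max}}{\epsilon m}\sum_{t=1}^T\min\{y(t),w^{max}\},\qquad
E_2\le\frac{2S^{max}}{\epsilon m}\sum_{t=1}^T\min\{y(t),(1+\epsilon)w^{max}\}.
\]
\end{lem}
\begin{IEEEproof}
For $E_1$, apply Lemma~\ref{lem:level} to the frames of $\mathcal O$ with $j_f\ge1$, taking $I_f=W_f$ and $c_f=b_f$. Condition (i) follows from the definition of $b_f$. Such a frame bids at least $b_f+\epsilon w_f$ throughout the $j_f$ slots after $W_f$, which gives (ii). It is not dropped at age $0$, so $b_f+\epsilon w_f\le w^{max}$. Windows of length at most $L$ that contain $\tau$ together cover fewer than $2L$ slots, and the benchmark sends all packets of these frames there. Thus (iii) holds with $\mu=2S^{max}$.

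For $E_2$, use the frames of $\mathcal S$ with $j'_f\ge1$, and the ages $j'_f$. Let $I_f$ consist of the slot in which $f$ starts, and let $c_f=B_f$. The first opportunity won by $f$ gives (i). The frame is unfinished throughout the next $j'_f$ slots and bids at least $B_f+\epsilon w_f$, which gives (ii). Also, $B_f+\epsilon w_f\le(1+\epsilon)w^{max}$.

To check (iii), suppose that two of these frames start in the same slot, $f$ before $f'$. Since $f$ is unfinished when $f'$ starts, $B_{f'}\ge B_f+\epsilon w_f$. Their intervals $(c_f,c_f+\epsilon w_f]$ and $(c_{f'},c_{f'}+\epsilon w_{f'}]$ are therefore disjoint. So the sum in (iii) has at most one term. The test in the watching state ensures that $s_f\le S^{max}\ell_f$, and (iii) holds with $\mu=S^{max}$.
\end{IEEEproof}

\emph{Part (a).} The claim is trivial for $k\le196\sigma$. Otherwise $m\ge0.49k$, and $\epsilon=\sqrt{5\sigma/m}\le3.2\sqrt{\sigma/k}<1/4$. Put $q=\sigma/(\epsilon m)=\epsilon/5$. Since $S^{min}\sum_ty(t)\le P\le Z$, Lemma~\ref{lem:errors} gives $E_1\le4qZ$ and $E_2\le2qZ$. By Lemma~\ref{lem:account},
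\[
G\ \ge\ \frac{(1-\epsilon)(1-6q)}{(1+\epsilon)(1+4q)}\,G^*\ \ge\ (1-2\epsilon-10q)\,G^*=(1-4\epsilon)\,G^* ,
\]
and $4\epsilon\le14\sqrt{\sigma/k}$.

\emph{Part (b).} Both $G$ and $G^*$ are at most $S^{max}T$, so the claim is trivial for $k\le196$. Otherwise $m\ge0.49k$ and $\epsilon=\sqrt{5/m}\le3.2/\sqrt k$. Lemmas~\ref{lem:account} and \ref{lem:errors} give
\[
G^*-G\le\epsilon(G^*+G)+E_1+3E_2
\le S^{max}T\Big(2\epsilon+\frac{10}{\epsilon m}+\frac6m\Big)
=S^{max}T\Big(4\epsilon+\frac6m\Big).
\]
Here $4\epsilon\le12.8/\sqrt k$ and $6/m\le1/\sqrt k$. \hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Following Yao's principle \cite{yao}, we construct a random input. Write $H=S^{max}$ and set
\[
N=\big\lceil\sqrt{k/\sigma}\big\rceil,\qquad \delta=\frac1{4N},\qquad \Delta=64k .
\]
Let $X_0=3/4,X_1,\ldots,X_{N^2}$ be a symmetric random walk with steps $\pm\delta$, frozen on reaching $1/2$ or $1$. It is a martingale. By Kolmogorov's inequality, it is frozen by step $j$ with probability at most $16j\delta^2=j/N^2$. Its expected number of moves $M$ thus satisfies
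\begin{equation}\label{eq:moves}
M\ge\sum_{j=0}^{N^2-1}\Big(1-\frac{j}{N^2}\Big)\ge\frac{N^2}{2},\qquad\text{so}\qquad \delta M\ge\frac N8 .
\end{equation}

Time is divided into \emph{phases} of $\Delta$ slots. The input has three parts, and each slot has a reference price $y(t)$.
\begin{itemize}
\item The \emph{round} consists of phases $0,\ldots,N^2$. It has capacity $H$, and $y(t)=X_j$ in phase $j$.
\item The \emph{tail} consists of $2k$ phases with capacity $S^{min}$ and $y(t)=X_{N^2}$.
\item A final phase has capacity $S^{min}$, no arrivals, and $y(t)=0$.
\end{itemize}
Each slot $t$ of the round and the tail brings $S(t)$ \emph{urgent} packets of weight $y(t)$ and budget $1$. In addition, each phase $j<N^2$ begins with a batch of $H\Delta/2$ \emph{tolerant} packets of weight $1$ and budget $2\Delta$. Their stretched windows end before the tail does.

The \emph{surplus} of a packet sent in slot $t$ is its weight minus $y(t)$. A dropped packet has surplus $0$. Put $C=\sum_tS(t)y(t)$. The value of any schedule is at most $C$ plus its total surplus, with equality if it uses all opportunities of the round and the tail.

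\emph{The benchmark.} Send batch $j$ in whichever of phases $j$ and $j+1$ has the lower price. Each phase receives at most two batches, so they fit. Fill all other opportunities of the round and the tail with urgent packets. The resulting value $G^\circ$ satisfies
\begin{equation}\label{eq:bench}
\E G^\circ=\E C+\frac{H\Delta}{2}\sum_{j<N^2}\E\big[1-\min\{X_j,X_{j+1}\}\big]
=\E C+\frac{H\Delta}{2}\Big(\frac{N^2}{4}+\frac{\delta M}{2}\Big).
\end{equation}

\emph{The online policy.} Fix its random choices. For a tolerant packet, let $\tau$ be the slot in which it is sent, or the last slot of the tail if it is never sent. This is a bounded stopping time, and $y(t)$ is a martingale until the end of the tail. The packet's surplus is at most $1-y(\tau)$, which has mean $1/4$ by optional stopping.

An urgent packet has nonzero surplus only if it is sent in the first $k$ slots of the phase after the one in which it arrived. At most $kH$ packets cross each phase boundary in this way. Each gains at most $\delta$ at a move of the walk, at most $1$ at the end of the tail, and nothing at other boundaries. Hence
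\[
\E G\le\E C+\frac{H\Delta}{2}\cdot\frac{N^2}{4}+kH\delta M+kH .
\]
Subtracting this from \eqref{eq:bench} and using \eqref{eq:moves}, we obtain
\begin{equation}\label{eq:gap}
\E[G^\circ-G]\ \ge\ 15kH\,\delta M-kH\ \ge\ \frac78\,kHN=\frac{7}{512}\,H\Delta N .
\end{equation}

\emph{Part (a).} Weights are at most $1$, so $0<G^\circ\le H\Delta(N^2+1+2k/\sigma)\le4H\Delta N^2$. For some realization of the walk, the gap is at least the right side of \eqref{eq:gap}, with the expectation now over the policy alone. On that input,
\[
\E G\le\Big(1-\frac{7}{2048N}\Big)G^\circ\le\Big(1-\frac{7}{2048N}\Big)G^* .
\]
The claim follows from $N\le2\max\{1,\sqrt{k/\sigma}\}$.

\emph{Part (b).} Use the construction with $S^{min}=H$, so that $N=\lceil\sqrt k\rceil$. It lasts $\Delta(N^2+2k+2)\le5\Delta N^2$ slots and leaves no packet pending. We concatenate copies of it. Once the earlier copies are fixed, the policy acts on the next copy as an online policy. We can therefore fix a realization of that copy whose expected gap is at least the right side of \eqref{eq:gap}. The resulting excess drop rate is at least $7H/(2560N)\ge10^{-3}H/\sqrt k$. \hfill\IEEEQED

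\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

We combine Proposition~\ref{prop:upper}(b) with slowly changing virtual queues \cite{neelybook}. In this proof, constants in $O(\cdot)$ may depend on the system, on $k$ and on the benchmark, but not on time.

Divide time into epochs, with epoch $j$ lasting $j$ slots. The policy keeps multipliers $\lambda_i(j)\ge0$, starting from $\lambda_i(1)=0$. In epoch $j$, put
\[
\Lambda(j)=\max_i\lambda_i(j),\qquad \tilde w_i=w_i+\lambda_i(j)-\Lambda(j)\le1 .
\]
Call a packet of flow $i$ \emph{eligible} if $\tilde w_i>0$ and its stretched window lies in the epoch. Run the policy of Proposition~\ref{prop:upper}(b) afresh on the eligible packets, with weights $\tilde w_i$, and drop all other packets. An opportunity that carries a packet is allocated to that packet's flow. Every other opportunity is allocated to a flow with $\lambda_i(j)=\Lambda(j)$. At the end of the epoch, set
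\[
g_i(j)=\sum_{t\in\text{epoch }j}[\alpha_iS(t)-S_i(t)],\qquad
\lambda_i(j+1)=\Big[\lambda_i(j)+\frac{g_i(j)}{V_j}\Big]^+,
\]
where $V_j=S^{max}j^{3/2}$ and $[x]^+=\max\{x,0\}$. Note that $|g_i(j)|\le S^{max}j\le V_j$.

\emph{The multipliers are bounded.} We argue as in \cite[Lemma~4]{ps}. If $\Lambda(j)<2$, then $\sum_i\lambda_i(j+1)\le3n$. If $\Lambda(j)\ge2$, every flow that is allocated an opportunity has $\lambda_i(j)\ge\Lambda(j)-1\ge1$, and every other flow has $g_i(j)\ge0$. No update is then truncated at zero. All opportunities are allocated, so $\sum_ig_i(j)\le0$, and the sum of the multipliers does not increase. By induction, $\sum_i\lambda_i(j)\le3n$ for all $j$.

\emph{The rate constraints hold.} We have $g_i(j)\le V_j[\lambda_i(j+1)-\lambda_i(j)]$. Since $V_j$ increases, summation by parts gives $\sum_{j\le J}g_i(j)\le3nV_J=O(J^{3/2})$. The first $J$ epochs have $J(J+1)/2$ slots, and an incomplete epoch contributes $O(J)$. This proves \eqref{eq:rate}.

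\emph{The excess drops are small.} Fix an epoch $j$ with $C_j$ opportunities in total. Let $G_j$ and $G_j^*$ be the values sent in it by the policy and the benchmark. Let $N_i$ and $N_i^*$ be their total allocations to flow $i$ in this epoch. Let $\tilde G_j$ be the policy's value under the weights $\tilde w_i$, and $\tilde G_j^*$ the optimal benchmark value of the eligible packets under these weights. Since $w_i+\lambda_i(j)=\tilde w_i+\Lambda(j)$,
\begin{align*}
G_j+\sum_i\lambda_i(j)N_i&=\Lambda(j)C_j+\tilde G_j,\\
G_j^*+\sum_i\lambda_i(j)N_i^*&\le\Lambda(j)C_j+\tilde G_j^*+O(1).
\end{align*}
The last term covers benchmark packets whose stretched windows leave the epoch. These are sent within $k\max_i\ell_i$ slots of its ends.

Bounded deficits imply $N_i-N_i^*\le-g_i(j)+O(1)$. Proposition~\ref{prop:upper}(b) now gives
\begin{equation}\label{eq:epoch}
G_j^*-G_j\le\frac{14S^{max}j}{\sqrt k}-\sum_i\lambda_i(j)g_i(j)+O(1).
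\end{equation}
Squaring the update yields
\[
-\lambda_i(j)g_i(j)\le\frac{V_j}{2}\big[\lambda_i(j)^2-\lambda_i(j+1)^2\big]+\frac{g_i(j)^2}{2V_j}.
\]
The sum of the right side over $j\le J$ is at most $\frac92n^2V_J+\frac12S^{max}\sum_{j\le J}\sqrt j=O(J^{3/2})$. Finally, $D(T)-D^*(T)$ differs by $O(1)$ from the difference between the values sent by slot $T$ by the benchmark and by the policy. Summing \eqref{eq:epoch}, and allowing for an incomplete epoch, we obtain
\[
D(T)-D^*(T)\le\frac{14S^{max}T}{\sqrt k}+O(T^{3/4}).
\]
\hfill\IEEEQED

\subsection{Proof of Proposition~\ref{prop:users}}\label{app:users}

\emph{Part (a).} The claim is trivial for $k\le25\sigma$. Otherwise take $m=k-1$ and $\epsilon=2\sqrt{\sigma/m}<1$. Each user $i$ has its own price $y_i(t)$, defined below. A frame of user $i$ watches during $W_f$ and records $b_f=\min_{t\in W_f}y_i(t)$. It then bids \eqref{eq:bid1} per unit of its remaining traffic, until it is complete or the bid exceeds $w_f$. In the latter case the remainder is dropped. There is no size test and no sending state, and the stretch is $m+1=k$.

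In slot $t$, let $\phi_i(x)$ be the largest total bid of at most $x$ units of user $i$'s bidding traffic. This function is concave, nondecreasing and piecewise linear. Extend its first linear piece to $x<0$. The policy chooses $x(t)\in\mathcal C(t)$ to maximize $\sum_i\phi_i(x_i)$, and serves the highest bids of each user first.

By the optimality condition for concave maximization, there are supergradients $y_i(t)\ge0$ of $\phi_i$ at $x_i(t)$ such that $x(t)$ maximizes $\sum_iy_i(t)x_i$ over $\mathcal C(t)$. These are the prices. Traffic that is sent bids at least its user's price, and bidding traffic that is left bids at most that price. A user whose rate is not fully used has price $0$.

Put $P=\sum_{t,i}y_i(t)x_i(t)$. Let $U_f\ge0$ be the value obtained from frame $f$ minus the price of the rate it used. Then $G=P+\sum_fU_f$. Let $j_f$ be the age at which $f$ is completed or dropped, and let $s_f^*\le s_f$ be the amount of it that an optimal benchmark sends. We claim that
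\begin{equation}\label{eq:div}
U_f\ge s_f^*\Big(w_f-b_f-w_f\Big[\epsilon+\Big(\frac{j_f}{m\ell_f}\Big)^2\Big]\Big).
\end{equation}
If $f$ is dropped, the expression in the outer parentheses is negative. If $f$ is completed, that expression is nonnegative and bounds from below the value minus the price of each of its $s_f$ units. This proves \eqref{eq:div}.

The benchmark's rate vectors lie in $\mathcal C(t)$, so $\sum_fs_f^*b_f\le P$. Summing \eqref{eq:div} gives
\[
(1-\epsilon)G^*\le G+\sum_fs_f^*w_f\Big(\frac{j_f}{m\ell_f}\Big)^2 .
\]
For each user, apply Lemma~\ref{lem:level} to its frames with $s_f^*>0$ and $j_f\ge1$, using sizes $s_f^*$, $I_f=W_f$, $c_f=b_f$ and $Y=\infty$. Condition (ii) holds because part of $f$ is left unsent in each of the $j_f$ slots after $W_f$. Conditions (i) and (iii), with $\mu=2S^{max}$, hold as in Lemma~\ref{lem:errors}. The last sum is therefore at most
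\[
\frac{4S^{max}}{\epsilon m}\sum_{t,i}y_i(t)\le\frac{4\sigma}{\epsilon m}\,P\le\epsilon G,
\]
where we used $(S^{min},\ldots,S^{min})\in\mathcal C(t)$. Hence $G\ge(1-2\epsilon)G^*$, and $2\epsilon\le5\sqrt{\sigma/k}$.

\emph{Part (b).} Use the rounds of Appendix~\ref{app:lower} with $H=2$ and $N=\lceil\sqrt{k/(u-1)}\rceil$. Run $u-1$ independent rounds in succession. Follow them with one tail, which has two urgent packets per slot, and a final empty phase. All urgent packets belong to user $u$, whose rate is always $2$. The tolerant packets of round $i$ belong to user $i$, whose rate is $2$ during that round and $1$ at all other times.

Give the airtime of slot $t$ the price $2y(t)$. One unit of traffic sent at rate $2$ then costs $y(t)$, as before. One unit of tolerant traffic sent after its round costs $2y(t)\ge1$, so its surplus is at most $0$. We may therefore stop the martingale for that traffic at the end of its round. Optional stopping applies to divisible traffic as well: for each $z\in(0,1)$, use the first slot by which more than a fraction $z$ of the packet has been sent, and average over $z$.

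Each round is followed by at most one further change of price, either at the start of the next round or at the end of the tail. Urgent traffic gains at most $kH$ from this change. Thus each round contributes the expected gap in \eqref{eq:gap}. The benchmark's value is at most
\[
H\Delta\big[(u-1)(N^2+1)+2k\big]\le4(u-1)H\Delta N^2 .
\]
On some realization, the relative loss is therefore at least
\[
\frac{7}{2048N}\ \ge\ \frac{7}{4096}\min\Big\{1,\sqrt{\frac{u-1}{k}}\Big\}\ \ge\ 10^{-3}\min\Big\{1,\sqrt{\frac uk}\Big\}.
\]
\hfill\IEEEQED

\end{document}
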